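\documentclass[12pt]{article}
\usepackage[inner=32mm,outer=31mm,tmargin=30mm,bmargin=40mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\bsx}{{\boldsymbol{x}}}
\newcommand{\bsz}{{\boldsymbol{z}}}
\newcommand{\bsw}{{\boldsymbol{w}}}
\newcommand{\bsv}{{\boldsymbol{v}}}
\newcommand{\bse}{{\boldsymbol{e}}}
\newcommand{\bsk}{{\boldsymbol{k}}}
\newcommand{\bsq}{{\boldsymbol{q}}}
\newcommand{\rd}{{\mathrm{d}}}
\newcommand{\R}{{\mathbb{R}}}
\newcommand{\Z}{{\mathbb{Z}}}
\newcommand{\T}{{\mathbb{T}}}
\newcommand{\E}{{\mathbb{E}}}
\newcommand{\one}{{\mathbf{1}}}
\newcommand{\cD}{{\mathcal{D}}}
\DeclareMathOperator{\disp}{disp}

\newtheorem{algo}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A weighted Discrepancy Bound for Importance Sampling without Smoothness}
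\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How well can one set of $n$ points in the $d$-dimensional unit cube represent all probability measures with density at most $M$, if only its non-negative weights are adapted to the measure? For Halton and Sobol points we show that the best weighted star-discrepancy has, in the worst case, the exact order $(M/n)^{1/d}$. No lattice or digital net does better. Independent random points, in contrast, achieve $M(\log n)^{d+1}/n$ for all these measures simultaneously. This is optimal up to the power of the logarithm.
\end{abstract}

{\bf Classification. Primary: 11K38; Secondary: 65C05, 62F15.}

\section{Introduction}

A posterior distribution is seldom needed for just one data set, or a Boltzmann distribution for just one Hamiltonian. Importance sampling suits such problems, because a point set $P_n=\{\bsx_1,\dots,\bsx_n\}$ is generated once and only the weights $\bsw=(w_1,\dots,w_n)$ change with the target measure $\pi$. We consider points and measures in $I^d=[0,1)^d$. Following Dick, Rudolf and Zhu \cite{DRZ}, we judge the result by the weighted star-discrepancy
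\[
D_\pi(\bsw,P_n)=\sup_{\bsz\in[0,1]^d}\Big|\sum_{i=1}^n w_i\one_{[0,\bsz)}(\bsx_i)-\pi([0,\bsz))\Big|,
\qquad [0,\bsz)=\prod_{j=1}^d[0,z_j).
\]
Equal weights and the Lebesgue measure $\lambda_d$ give the classical star-discrepancy $D_{\lambda_d}(P_n)$. If $\pi$ has the unnormalized density $u$ and $w^u_i=u(\bsx_i)/\sum_j u(\bsx_j)$, then \cite[Theorem~2]{DRZ} states that
\begin{equation}\label{eq:DRZ}
D_\pi(\bsw^u,P_n)\le 4\,\frac{\|u\|_D}{\int_{I^d}u(\bsx)\,\rd\bsx}\,D_{\lambda_d}(P_n).
\end{equation}
Here $\|u\|_D$ is the sum of $\sup u$ and a norm of the mixed derivatives of $u$, which is at least $\int|\partial_1\cdots\partial_d u|$. For Halton or Sobol points the bound has order $(\log n)^d/n$.

The weights $\bsw^u$ need some regularity of $u$, since $u$ can be changed on $P_n$ without changing $\pi$. The definition of $D_\pi$, however, admits any weights. We therefore ask:
\begin{quote}
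\emph{Can $\|u\|_D$ in \eqref{eq:DRZ} be replaced by $\sup u$, if the points stay fixed and the best non-negative weights are used?}
\end{quote}
Non-negativity makes the approximation a probability measure, from which one can resample. With $\Sigma_n=\{\bsw\in[0,1]^n:\sum_i w_i=1\}$, the quantity in question is
\[
\cD_M(P_n):=\sup_{\pi\le M\lambda_d}\ \min_{\bsw\in\Sigma_n}D_\pi(\bsw,P_n),
\]
where the supremum runs over all probability measures with density at most $M$.

For the classical low-discrepancy points and $d\ge2$ the answer is no. We prove in Section~\ref{sec:classical} that the first $n$ Halton or Sobol points satisfy
\begin{equation}\label{eq:intro-classical}
\cD_M(P_n)\asymp_d (M/n)^{1/d},\qquad 2\le M\le n.
\end{equation}
For fixed $M$ a regular grid already attains this rate. The lower bound holds for every lattice and every digital net in a fixed base, and no shift or scrambling removes it.

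For random points the answer is yes, at the price of one more logarithm. By Theorem~\ref{thm:main}, the main result of the paper, independent uniform points satisfy
\begin{equation}\label{eq:intro-main}
\cD_M(P_n)\le C_d\,M\,\frac{(\log n)^{d+1}}{n}\qquad\text{for all }M\ge1
\end{equation}
with probability at least $1-n^{-2}$. One sample serves all targets, including those chosen after the sample has been seen. The constant is explicit, and $\lambda_d$ can be replaced by any proposal distribution. For $2\le M\le\sqrt n$ no point set improves on \eqref{eq:intro-main} by more than a factor of order $(\log n)^2$, see Theorem~\ref{thm:lower}. We do not determine the exact power of the logarithm.

The proof of \eqref{eq:intro-main} has two steps. Theorem~\ref{thm:weights} reduces the existence of the weights to a one-sided sampling inequality for functions of bounded variation. Theorem~\ref{thm:sampling} establishes that inequality by a Gaussian comparison. In general the weights depend on all of $\pi$. In Section~\ref{sec:example} we show that for Boltzmann distributions they can be computed from $u(\bsx_1),\dots,u(\bsx_n)$ alone. The resulting bound is linear in the inverse temperature $\beta$, whereas $\|u\|_D$ can be of order $\beta^d$.

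\emph{Related Literature.}
If the points may depend on $\pi$, then equal weights achieve the order $(\log n)^{d-1/2}/n$, as shown by Aistleitner, Bilyk and Nikolov \cite{ABN}. The closest results for random points concern thinning. By discarding part of a uniform sample, Dwivedi et al.\ \cite{DFGR} reach the star-discrepancy $O((\log n)^{2d+1}/n)$, and Ezeunala, Jha and Jiang \cite{EJJ} lower the exponent to $d+1$. Smirnov and Vershynin \cite{SV} treat an arbitrary distribution by moving a small fraction of the points, and Lei \cite{Lei} gives sharp bounds for the online thinning of two samples. These methods keep equal weights, which ours does not, but each concerns a single target fixed before sampling. The bound \eqref{eq:intro-main} has the exponent of \cite{EJJ} and covers all bounded densities at once.

Optimized importance weights were proposed by Liu and Lee \cite{LL}. For positive quadrature on random nodes see \cite{HLO,NSU}, where a finite-dimensional space is integrated exactly. A relative of the contrast between \eqref{eq:intro-classical} and \eqref{eq:intro-main} is known in $L_2$-approximation: aliasing halves the rate of rank-1 lattices \cite{BKUV}, while random points are almost optimal \cite{KU}. Our lower bound also starts from aliasing, but its exponent $1/d$ is caused by the sign constraint, see Remark~\ref{rem:signed}.

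The sampling inequality is akin to the margin bounds of learning theory \cite{SFBL}. Its proof uses localization as in \cite{BBM}, matrix factorizations as in discrepancy theory \cite{MNT}, and the square root of the summation matrix as in \cite{FHU}. The comparison with a sum of two linear processes follows the pattern of Chevet's inequality, cf.\ \cite{Ver}. We have not seen the estimate of Lemma~\ref{lem:gauss} elsewhere.

\section{Optimal weights and error bound}

We write $\mu(f)=\int f\,\rd\mu$, $f_+=\max\{f,0\}$, $f_-=(-f)_+$ and $\bsw(B)=\sum_i w_i\one_B(\bsx_i)$. Point sets may contain repeated points. For $f\colon I^d\to\R$ let $\|f\|_V$ be the smallest total variation of a signed Borel measure $\nu$ on $[0,1]^d$ with
\begin{equation}\label{eq:repr}
f(\bsx)=\int\one_{[0,\bsz)}(\bsx)\,\rd\nu(\bsz),\qquad \bsx\in I^d,
\end{equation}
and put $\mathcal F=\{f:\|f\|_V\le1\}$. This is the Hardy--Krause variation norm, cf.\ \cite{AD}. The reproducing formula in \cite[Section~2.1]{DRZ} shows that it is at most the norm $\|f\|_{H_1}$ used there. Clearly $|f|\le\|f\|_V$. Since anchored boxes are closed under intersection, we also have $\|fg\|_V\le\|f\|_V\|g\|_V$. Fubini's theorem gives the Koksma--Hlawka inequality
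\begin{equation}\label{eq:KH}
\Big|\pi(f)-\sum_{i=1}^n w_if(\bsx_i)\Big|\le\|f\|_V\,D_\pi(\bsw,P_n).
\end{equation}

\begin{definition}[One-sided sampling inequality]
Let $\mu$ be a probability measure on $I^d$. A point set $P_n$ satisfies the \emph{sampling inequality for $\mu$ with remainder $r$} if
\begin{equation}\label{eq:sampling}
\mu(f_+)\le\frac2n\sum_{i=1}^n f_+(\bsx_i)+r\,\|f\|_V
\end{equation}
for all $f$ with $\|f\|_V<\infty$.
\end{definition}

\begin{remark}
For $d\ge2$ the variation of $f_+$ is not bounded in terms of that of $f$. Hence \eqref{eq:sampling} does not follow by applying \eqref{eq:KH} to $f_+$.
\end{remark}

\subsection{Weighted Star-discrepancy and the sampling inequality}

The link between weights and test functions is the following duality.

\begin{lemma}\label{lem:dual}
For a finite measure $\sigma$ on $I^d$ and a non-empty compact convex set $W\subset\R^n$,
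\[
\min_{\bsw\in W}\,\sup_{\bsz\in[0,1]^d}\big|\bsw([0,\bsz))-\sigma([0,\bsz))\big|
=\sup_{f\in\mathcal F}\Big(\sigma(f)-\max_{\bsw\in W}\sum_{i=1}^n w_if(\bsx_i)\Big).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:repr}, the supremum on the left equals $\sup_{f\in\mathcal F}(\sigma(f)-\sum_iw_if(\bsx_i))$. Apply the minimax theorem to $W$ and the closure of the bounded convex set $\{(\sigma(f),f(\bsx_1),\dots,f(\bsx_n)):f\in\mathcal F\}\subset\R^{n+1}$.
\end{proof}

Let $\tau_M(\pi)$ denote the total mass of the positive part of $\pi-M\mu$. It vanishes if $\pi\le M\mu$.

\begin{theorem}\label{thm:weights}
Assume that $P_n$ satisfies the sampling inequality for $\mu$ with remainder $r$. Then for every probability measure $\pi$ on $I^d$ and every $M\ge1$ there is $\bsw\in\Sigma_n$ with $\max_iw_i\le2M/n$ and
\[
D_\pi(\bsw,P_n)\le 2Mr+\tau_M(\pi).
\]
\end{theorem}

\begin{proof}
Put $\tau=\tau_M(\pi)$ and $W=[0,2M/n]^n$. Let $\sigma$ be the minimum of the measures $\pi$ and $M\mu$, which has mass $1-\tau$. For $f\in\mathcal F$ we have
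\[
\sigma(f)-\max_{\bsw\in W}\sum_{i=1}^nw_if(\bsx_i)\le M\mu(f_+)-\frac{2M}{n}\sum_{i=1}^nf_+(\bsx_i)\le Mr.
\]
Lemma~\ref{lem:dual} yields $\bsv\in W$ with $|\bsv(B)-\sigma(B)|\le Mr$ for all anchored boxes $B$, including $B=I^d$.

It remains to normalize. Move from $\bsv$ towards $(0,\dots,0)$ or towards $(2M/n,\dots,2M/n)$ until the entries sum to one. This gives $\bsw\in W\cap\Sigma_n$ such that the entries of $\bse=\bsw-\bsv$ have a common sign. Thus $\bse(B)$ lies between $0$ and $\bse(I^d)\in[\tau-Mr,\tau+Mr]$, while $(\pi-\sigma)(B)\in[0,\tau]$. Consequently
\[
|\bsw(B)-\pi(B)|\le|\bsv(B)-\sigma(B)|+|\bse(B)-(\pi-\sigma)(B)|\le Mr+(\tau+Mr).\qedhere
\]
\end{proof}

\subsection{The sampling inequality for random points}

We have to bound an empirical process indexed by functions $f_+$ of small mass. The contraction principle would replace $f_+$ by $f$. This loses too much, because $f_-$ may be large. The next lemma uses the monotonicity of $t\mapsto t_+$ instead. Positive parts of vectors are taken entrywise.

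\begin{lemma}\label{lem:gauss}
Let $A=LR$ be a real $n\times m$ matrix, where the rows of $L$ and the columns of $R$ have Euclidean norm at most $\sqrt\kappa$. For $s\ge0$ let
\[
T=\{a\in\R^m:\|a\|_1\le1,\ \|(Aa)_+\|_1\le s\}.
\]
Then a standard Gaussian vector $g$ in $\R^n$ satisfies
\[
\E\sup_{a\in T}\langle g,(Aa)_+\rangle\le\Big(2\kappa s\sqrt{\log(2m)\log(2n)}\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write $p(a)=(Aa)_+$. For $\theta>0$ define
\[
\Psi(a)=\tfrac12\big(\theta Ra+\theta^{-1}L^{\top}p(a)\big).
\]
Real numbers satisfy $(x_+-y_+)^2\le(x-y)(x_+-y_+)$, and vectors satisfy $\langle x,y\rangle\le\frac14\|x+y\|_2^2$. Hence, for $a,a'\in T$,
\begin{align*}
\|p(a)-p(a')\|_2^2&\le\big\langle A(a-a'),\,p(a)-p(a')\big\rangle\\
&=\big\langle\theta R(a-a'),\,\theta^{-1}L^\top(p(a)-p(a'))\big\rangle
\le\|\Psi(a)-\Psi(a')\|_2^2 .
\end{align*}
The Sudakov--Fernique inequality \cite[Theorem~7.2.11]{Ver} says that, of two centred Gaussian processes, one whose increments all have larger variance has the larger expected supremum. With a standard Gaussian vector $g'$ of suitable dimension we obtain
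\begin{align*}
\E\sup_{a\in T}\langle g,p(a)\rangle\le\E\sup_{a\in T}\langle g',\Psi(a)\rangle
&\le\frac\theta2\,\E\|R^\top g'\|_\infty+\frac{s}{2\theta}\,\E\|Lg'\|_\infty\\
&\le\frac\theta2\sqrt{2\kappa\log(2m)}+\frac{s}{2\theta}\sqrt{2\kappa\log(2n)} .
\end{align*}
The last step holds because all entries of $R^\top g'$ and $Lg'$ are centred Gaussian variables of variance at most $\kappa$. Taking the infimum over $\theta$ proves the claim.
\end{proof}

For $n\ge1$ and $t>0$ we set
\begin{equation}\label{eq:r}
\ell_n=1+\tfrac13\log(3n),\qquad r_{n,t}=\frac{800\sqrt d\;\ell_n^{\,d+1}+64\,t}{n}.
\end{equation}

\begin{theorem}\label{thm:sampling}
Let $\mu$ be any probability measure on $I^d$, and let $\bsx_1,\dots,\bsx_n$ be independent with distribution $\mu$. With probability at least $1-e^{-t}$, the set $P_n$ satisfies the sampling inequality for $\mu$ with remainder $r_{n,t}$.
\end{theorem}

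\begin{proof}
Write $r=r_{n,t}$ and $\mu_n(f)=\frac1n\sum_if(\bsx_i)$.

{\bf Factorization.}
Fix the points. Let $\rho_j(i)\in\{1,\dots,n\}$ be the rank of the $j$th coordinate of $\bsx_i$ among all $j$th coordinates, with ties broken arbitrarily. Define the $n\times n^d$ matrix
\[
A_{i,\bsk}=\prod_{j=1}^d\one\{\rho_j(i)\le k_j\},\qquad\bsk\in\{1,\dots,n\}^d .
\]
Every vector $(\one_{[0,\bsz)}(\bsx_i))_{i\le n}$ is zero or a column of $A$. By \eqref{eq:repr}, for each $f\in\mathcal F$ there is $a$ with $\|a\|_1\le1$ and $(f(\bsx_i))_{i\le n}=Aa$.

Let $c_l=4^{-l}\binom{2l}{l}$ for $l\ge0$ and $c_l=0$ for $l<0$. From $\sum_lc_ly^l=(1-y)^{-1/2}$ we get $\sum_{q=1}^nc_{q-p}\,c_{k-q}=\one\{p\le k\}$ for $1\le p,k\le n$. Thus $A=LR$ with
\[
L_{i,\bsq}=\prod_{j=1}^dc_{q_j-\rho_j(i)},\qquad R_{\bsq,\bsk}=\prod_{j=1}^dc_{k_j-q_j},\qquad \bsq\in\{1,\dots,n\}^d.
\]
The elementary bound $c_l^2\le1/(3l+1)$ gives $\sum_{l=0}^{n-1}c_l^2\le\ell_n$. So Lemma~\ref{lem:gauss} applies with $\kappa=\ell_n^d$ and $m=n^d$, and
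\begin{equation}\label{eq:kappa}
2\kappa\sqrt{\log(2m)\log(2n)}\le2\sqrt d\,\ell_n^d\log(2n)\le6\sqrt d\,\ell_n^{d+1}.
\end{equation}

{\bf Localization.}
Let $\mathcal F_0$ be the countable set of finite sums $\sum_la_l\one_{[0,\bsz_l)}$ with rational $a_l,\bsz_l$ and $\sum_l|a_l|\le1$. Each $f\in\mathcal F$ is a pointwise limit of a sequence in $\mathcal F_0$: in \eqref{eq:repr}, round $\bsz$ down to finer and finer dyadic grids, and approximate the resulting masses by rationals. By dominated convergence and homogeneity it suffices to show that
\begin{equation}\label{eq:goal}
\mu(f_+)\le2\mu_n(f_+)+r\qquad\text{for all }f\in\mathcal F_0 .
\end{equation}
Put $\varphi_f=rf_+/\max\{r,\mu(f_+)\}$ and $\mathcal G=\{\varphi_f:f\in\math\mathcal{F}_0\}$. Every $\varphi\in\mathcal G$ is the positive part of an element of $\mathcal F$, and it satisfies $0\le\varphi\le1$ and $\mu(\varphi^2)\le\mu(\varphi)\le r$. Define
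\[
Y=\sup_{\varphi\in\mathcal G}\big(\mu(\varphi)-\mu_n(\varphi)\big).
\]
The event $Y\le r/2$ implies \eqref{eq:goal}. Indeed, if $\mu(f_+)>r$, then $\mu(\varphi_f)=r$ and $\mu_n(\varphi_f)\ge r/2$, which means $\mu(f_+)\le2\mu_n(f_+)$.

{\bf Expectation of $Y$.}
Let $g_1,\dots,g_n$ be standard Gaussian variables, independent of each other and of the points, and set
\[
S=\frac{2}{n\,\E|g_1|}\;\E\sup_{\varphi\in\mathcal G}\sum_{i=1}^ng_i\varphi(\bsx_i).
\]
By symmetrization, and by Jensen's inequality to pass from random signs to Gaussian variables, both $\E Y$ and $\E\sup_{\varphi}(\mu_n(\varphi)-\mu(\varphi))$ are at most $S$. Conditionally on the points, apply Lemma~\ref{lem:gauss} with $s=n\sup_\varphi\mu_n(\varphi)$. We have $\E s\le n(r+S)$ and $2/\E|g_1|\le2.51$. So \eqref{eq:kappa} and the concavity of the square root give
\[
S^2\le\frac{40\sqrt d\,\ell_n^{d+1}}{n}\,(r+S)\le\frac r{20}\,(r+S).
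\]
Solving this inequality, we find $\E Y\le S\le r/4$.

{\bf Concentration.}
We use Bousquet's inequality \cite{Bou}. If $Y$ is the supremum of the empirical means over a countable class of centred functions, each bounded by one and of variance at most $v$, then
\[
Y\le\E Y+\sqrt{2t(v+2\E Y)/n}+t/(3n)
\]
with probability at least $1-e^{-t}$. Here $v=r$ and $t/n\le r/64$. The right-hand side is therefore at most $r(1/4+\sqrt{3/64}+1/192)<r/2$.
\end{proof}

\subsection{Explicit error bound}

The event in Theorem~\ref{thm:sampling} does not involve the target. Combining it with Theorem~\ref{thm:weights} and \eqref{eq:KH} proves our main result.

\begin{theorem}\label{thm:main}
Let $\mu$ be a probability measure on $I^d$, and let $P_n$ consist of $n$ independent points with distribution $\mu$. With probability at least $1-e^{-t}$ the following holds. For every probability measure $\pi$ on $I^d$ and every $M\ge1$ there is $\bsw\in\Sigma_n$ with $\max_iw_i\le2M/n$ and
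\[
D_\pi(\bsw,P_n)\le 2M\,r_{n,t}+\tau_M(\pi),
\]
where $r_{n,t}$ is given by \eqref{eq:r}. In particular, if $\pi$ has the unnormalized density $u$ with respect to $\mu$, then one vector $\bsw\in\Sigma_n$ satisfies, for all $f$,
\[
\Big|\pi(f)-\sum_{i=1}^nw_if(\bsx_i)\Big|\le2\,\frac{\|f\|_V\,\sup u}{\int u\,\rd\mu}\;r_{n,t}.
\]
\end{theorem}

The choice $\mu=\lambda_d$ and $t=2\log n$ gives \eqref{eq:intro-main}. By the Borel--Cantelli lemma, almost every sequence in $I^d$ satisfies this bound for all large $n$. Unbounded densities are covered as well. If $h=\rd\pi/\rd\mu\in L_p(\mu)$ with $p>1$, then $\tau_M(\pi)\le\|h\|_p^pM^{1-p}$. The choice $M=\|h\|_p\,r_{n,t}^{-1/p}$ then yields $\min_{\bsw\in\Sigma_n}D_\pi(\bsw,P_n)\le3\|h\|_p\,r_{n,t}^{1-1/p}$.

\section{Classical point sets and lower bounds}\label{sec:classical}

In this section the reference measure is $\lambda_d$.

\subsection{What the classical Star-discrepancy guarantees}

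The dispersion $\disp(P_n)$ is the supremum of the volumes of axis-parallel boxes in $I^d$ that contain no point of $P_n$. Inclusion--exclusion gives $\disp(P_n)\le2^dD_{\lambda_d}(P_n)$. The next bound has the same exponent as the transformation method of Hlawka and M\"uck \cite{HM}, but it does not move the points.

\begin{theorem}\label{thm:disp}
For every point set $P_n$ and every $M\ge1$,
\[
\cD_M(P_n)\le2d\,\big(M\disp(P_n)\big)^{1/d}\le4d\,\big(M D_{\lambda_d}(P_n)\big)^{1/d}.
\]
\end{theorem}

\begin{proof}
Let $\pi\le M\lambda_d$ and $\delta=M\disp(P_n)$. We may assume $\delta\le1$. Put $k=\lfloor\delta^{-1/d}\rfloor$. Split each of the first $d-1$ axes into $k$ half-open intervals of marginal $\pi$-mass $1/k$. This divides $I^d$ into $k^{d-1}$ columns $C\times[0,1)$.

In a given column, let $t_1\le\dots\le t_s$ be the last coordinates of the points, and set $t_{s+1}=1$. Give the $l$th point the weight $\pi(C\times[t_l,t_{l+1}))$. Each of these pieces, and also the unassigned piece $C\times[0,t_1)$, has $\pi$-mass at most $\delta$.

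Fix a box $[0,\bsz)$. A column with $C\subset\prod_{j<d}[0,z_j)$ contributes to the discrepancy a difference of two numbers in $[0,\delta]$. All other columns that meet the box lie in $d-1$ slabs, whose total weight and total $\pi$-mass are both at most $(d-1)/k$. Finally add the unassigned mass, at most $k^{d-1}\delta$, to any one point. We obtain $\bsw\in\Sigma_n$ with
\[
D_\pi(\bsw,P_n)\le\frac{d-1}k+2k^{d-1}\delta\le2d\,\delta^{1/d}.\qedhere
\]
\end{proof}

\subsection{Lattices, digital nets and Halton points}

For the standard constructions we refer to \cite{DP}. We consider the following point sets.
\begin{itemize}
\item[(a)] A shifted lattice, that is, a coset of an $n$-element subgroup of $\T^d=\R^d/\Z^d$, or $n$ consecutive terms of a Kronecker sequence. Here we put $b=2$.
\item[(b)] The first $n$ points of a digital net or sequence over $\Z_b$ or $\mathbb F_b$. This includes the points of Sobol, Faure and Niederreiter.
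\item[(c)] The first $n$ points of a Halton sequence with bases $b_1,\dots,b_d\le b$.
\end{itemize}
In (b) we put $b_j=b$. In (b) and (c) the digits of each coordinate may be scrambled in any way that permutes the $b_j$-adic intervals of each length, as digital shifts and Owen's scrambling do. As usual, we assume that the digits produced are the canonical expansions of the coordinates.

The two lower bounds below use the same device. For $M\ge2$ put $m=\lceil M\rceil$ and call the sets $[\frac{l-1}m,\frac lm)\times I^{d-1}$, $l=1,\dots,m$, \emph{slabs}. We have $2/3\le M/m\le1$, and the complement of a slab has volume at least $1/2$. Therefore:
\begin{itemize}
\item[($*$)] Every measurable function on a slab with values in $[0,M]$ extends, by a constant outside the slab, to a probability density bounded by $M$.
\end{itemize}

\begin{theorem}\label{thm:classical}
There is $c_{d,b}>0$ such that every point set of type (a), (b) or (c) satisfies
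\[
\cD_M(P_n)\ge c_{d,b}\,(M/n)^{1/d},\qquad 2\le M\le n.
\]
\end{theorem}

\begin{proof}
Put $k=\lfloor(8bn/m)^{1/d}\rfloor+1$, $k_1=mk$ and $k_2=\dots=k_d=k$. Then $k_1\cdots k_d>8bn$ and $k\le2(8bn/M)^{1/d}$. We regard characters as homomorphisms into $\T$, and $\|y\|_\T$ is the distance of $y\in\T$ from $0$.

{\bf A resonance.}
For each $j$ we choose a compact abelian group $G_j$, a map $\Lambda_j\colon[0,1)\to G_j$ and at least $k_j$ characters of $G_j$.

In case (a) let $G_j=\T$, let $\Lambda_j$ subtract the $j$th coordinate of the first point, and take the characters $y\mapsto hy$ with $0\le h<k_j$. In cases (b) and (c) choose $s_j$ with $k_j\le b_j^{s_j}<b_jk_j$. Let $\Lambda_j(x)$ consist of the first $s_j$ digits of $x$, with the scrambling undone. In case (b) we read them as an element of $G_j=\Z_b^{s_j}$ or $G_j=\mathbb F_b^{s_j}$. In case (c) we read them in reverse order as an element of $G_j=\Z/b_j^{s_j}\Z$. In both cases we take all characters.

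The map $\Lambda=(\Lambda_1,\dots,\Lambda_d)$ sends $\lambda_d$ to the Haar measure of $G=G_1\times\dots\times G_d$. By construction, $\Lambda(P_n)$ lies in a subgroup with at most $bn$ elements or in a progression $\{i\alpha:0\le i<n\}$. Sums of the chosen characters give more than $8bn$ distinct characters of $G$. By the pigeonhole principle, two of them agree on the subgroup, or differ at $\alpha$ by at most $1/(8n)$. Let $\chi\ne0$ be their difference, and write $\theta(\bsx)=\chi(\Lambda(\bsx))=\sum_j\theta_j(x_j)$. Then
\begin{equation}\label{eq:res}
\|\theta(\bsx_i)\|_\T\le1/8,\qquad i=1,\dots,n .
\end{equation}

Put $K=bk+1$. For $j\ge2$ the preimage under $\theta_j$ of an arc of $\T$ is a union of at most $K$ intervals. The same holds for $\theta_1$ restricted to an interval of length $1/m$. Indeed, $\theta_j$ is either affine with slope less than $k_j$ in modulus, or constant on each of fewer than $bk_j$ equal intervals.

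{\bf A large empty product set.}
Under $\lambda_d$ the function $\theta$ is uniformly distributed on a non-trivial closed subgroup of $\T$. Hence $E=\{\bsx:\|\theta(\bsx)\|_\T\ge1/4\}$ has volume at least $1/3$. Divide $\T$ into $9d$ equal arcs. The sets
\[
A=\{\bsx\in S:\theta_j(x_j)\in J_j\text{ for all }j\},
\]
with a slab $S$ and such arcs $J_1,\dots,J_d$, partition $I^d$ into at most $m(9d)^d$ parts. Fix one with $\lambda_d(A\cap E)\ge1/(3m(9d)^d)$. On $A$ the function $\theta$ varies by at most $1/9<1/8$. By \eqref{eq:res}, $A$ contains no point of $P_n$.

{\bf The target.}
By ($*$) there is a probability measure $\pi\le M\lambda_d$ with density $M\one_A$ on $S$. Let $\bsw\in\Sigma_n$ and $D=D_\pi(\bsw,P_n)$. Each set $B_j=\{\bsx\in S:\theta_j(x_j)\notin J_j\}$ satisfies $\pi(B_j)=0$. It is a disjoint union of at most $K$ boxes, each restricting at most two coordinates. By inclusion--exclusion, and by monotone limits for other types of endpoints, each of these boxes has weight at most $4D$. All points of $P_n\cap S$ lie in $B_1\cup\dots\cup B_d$. Since $\bsw$ is non-negative,
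\[
\frac{2}{9(9d)^d}\le M\lambda_d(A)=\pi(S)\le\bsw(S)+2D\le\sum_{j=1}^d\bsw(B_j)+2D\le(4dK+2)D .
\]
The bound on $k$ completes the proof.
\end{proof}

Every interval of length $l$ contains a $b$-adic interval of length at least $l/(2b)$. Hence Halton points, $(t,m,d)$-nets and initial segments of $(t,d)$-sequences have dispersion $O(1/n)$, cf.\ \cite{RT}. Together with Theorems~\ref{thm:disp} and \ref{thm:classical} this gives \eqref{eq:intro-classical}.

\begin{corollary}
The first $n$ Halton or Sobol points, scrambled or not, satisfy $\cD_M(P_n)\asymp_d(M/n)^{1/d}$ for $2\le M\le n$. In particular, the exponent $1/d$ in Theorem~\ref{thm:disp} cannot be improved.
\end{corollary}

\begin{remark}\label{rem:signed}
For $d\ge3$ the sign constraint changes the polynomial rate. Let $\pi\le M\lambda_d$ and $f\in\mathcal F$. Then $f^2\in\mathcal F$, and \eqref{eq:KH} gives
\[
\pi(f)\le\big(M\lambda_d(f^2)\big)^{1/2}\le\sqrt M\sum_{i=1}^n|f(\bsx_i)|+\big(MD_{\lambda_d}(P_n)\big)^{1/2}.
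\]
Apply Lemma~\ref{lem:dual} with $W=[-\sqrt M,\sqrt M]^n$, and adjust one weight so that the sum is one. This yields signed weights with $D_\pi(\bsw,P_n)\le2(MD_{\lambda_d}(P_n))^{1/2}$.
\end{remark}

\subsection{Arbitrary point sets}

Finally we check that \eqref{eq:intro-main} is nearly optimal. The argument is of a kind familiar from Kolmogorov widths of classes with bounded mixed derivative \cite{DTU}, and we claim no novelty for it. See \cite{MT} for finer results on such widths. Here and below $\varpi=3.14\ldots$ denotes the circle constant.

\begin{theorem}\label{thm:lower}
There is $c_d>0$ such that every point set $P_n$ satisfies
\[
\cD_M(P_n)\ge c_d\,\frac Mn\Big(\log\frac{2n}M\Big)^{d-1},\qquad2\le M\le n .
\]
\end{theorem}

\begin{proof}
Put $N=\lceil n/M\rceil$. Some slab $S$ contains at most $N$ points. Let $\Phi\colon I^d\to S$ rescale and shift the first coordinate. The functions $\bsz\mapsto\bsw(\Phi([0,\bsz)))$ with $\bsw\in\R^n$ form a subspace $U\subset L_2(I^d)$ of dimension at most $N$. Write $Jv(\bsz)=\int_{[0,\bsz)}v\,\rd\lambda_d$.

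Let $v$ be measurable with $|v|\le1$. Apply ($*$) to $Mv_+\circ\Phi^{-1}$ and to $Mv_-\circ\Phi^{-1}$, and subtract the best weights for the two resulting measures. Since $\Phi([0,\bsz))$ is a difference of two anchored boxes, we get
\begin{equation}\label{eq:dist}
\frac Mm\operatorname{dist}_{L_2}(Jv,U)\le4\,\cD_M(P_n).
\end{equation}

The number of $\bsk\in\{1,2,\dots\}^d$ with $k_1\cdots k_d\le T$ has order $T(\log 2T)^{d-1}$. So we can choose $N$ such vectors with $T\le C_dN/(\log2N)^{d-1}$. Let $e_1,\dots,e_{2N}$ be the corresponding orthonormal functions $\sqrt2\cos(2\varpi\bsk\cdot\bsx)$ and $\sqrt2\sin(2\varpi\bsk\cdot\bsx)$, and let $F$ be their span. Direct integration shows that $J$, followed by the orthogonal projection onto $F$, multiplies $e^{\pm2\varpi\mathrm i\bsk\cdot\bsx}$ by $\prod_j(\pm2\varpi\mathrm ik_j)^{-1}$. All singular values of this map on $F$ are therefore at least $(2\varpi)^{-d}/T$. Let $\Pi$ be the orthogonal projection onto $F\cap U^\perp$. This space has dimension at least $N$, so
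\[
\sum_{l=1}^{2N}\|\Pi Je_l\|_2^2\ge N(2\varpi)^{-2d}T^{-2}.
\]

Now take $v=\operatorname{sign}(\sum_lg_le_l)$ with independent standard Gaussian $g_l$. Since $\sum_le_l^2=2N$, we have $\E[g_lv]=e_l/\sqrt{\varpi N}$. Bessel's inequality gives
\[
\E\operatorname{dist}_{L_2}(Jv,U)^2\ge\E\|\Pi Jv\|_2^2\ge\sum_{l=1}^{2N}\big\|\Pi J\,\E[g_lv]\big\|_2^2\ge\varpi^{-1}(2\varpi)^{-2d}T^{-2}.
\]
The claim follows from \eqref{eq:dist} and the bound on $T$.
\end{proof}

\section{Illustrating Example}\label{sec:example}

The weights of Theorem~\ref{thm:main} use the values $\pi([0,\bsz))$, which are unknown in many applications. For Boltzmann distributions they are not needed. Let $\beta\ge1$, and let $\pi$ have the unnormalized density
\begin{equation}\label{eq:boltz}
u=e^{-\beta H},\qquad H\ge0,\quad\|H\|_V\le1,\qquad\text{with }Z=\lambda_d(u).
\end{equation}
On this class the constant in \eqref{eq:DRZ} can have order $\beta^d$. For an integer $k\ge1$ take $H(\bsx)=(2dk)^{-1}\sum_j\sin^2(\varpi kx_j)$ and $\beta=2dk$. Then $\|H\|_V\le1$ and $e^{-d}\le Z\le1$, while $\|u\|_D\ge(2k(1-e^{-1}))^d$. The following method has a bound that is linear in $\beta$.

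\begin{algo}\label{alg}
Importance sampling with optimized weights:
\begin{enumerate}
\item Evaluate $u$ on $P_n$. Find $\widehat H\ge0$ with $\|\widehat H\|_V\le1$ and $e^{-\beta\widehat H(\bsx_i)}=u(\bsx_i)$ for all $i$.
\item Let $\widehat\pi$ have the unnormalized density $\widehat u=e^{-\beta\widehat H}$. Return a vector $\bsw\in\Sigma_n$ that minimizes $D_{\widehat\pi}(\bsw,P_n)$.
\end{enumerate}
\end{algo}

One can take $\widehat H$ constant on the cells of the grid generated by $0$ and the coordinates of $P_n$. Indeed, composing $H$ with rounding down to that grid gives a feasible choice. Both steps are then linear programs of size $O_d(n^d)$. Our concern here is only the number of evaluations of $u$.

\begin{corollary}\label{cor:boltz}
Let $P_n$ consist of $n$ independent uniform points. With probability at least $1-e^{-t}$, for all $\beta\ge1$ and all $H$ as in \eqref{eq:boltz}, the output of Algorithm~\ref{alg} satisfies
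\[
D_\pi(\bsw,P_n)\le\frac{8\beta}{Z}\;r_{n,t}.
\]
\end{corollary}

\begin{proof}
Assume that \eqref{eq:sampling} holds for $\lambda_d$ with $r=r_{n,t}$. The functions $\pm(H-\widehat H)$ vanish on $P_n$ and have norm at most $2$. Hence $\lambda_d(|H-\widehat H|)\le4r$, and so $\lambda_d(|u-\widehat u|)\le4\beta r$.

We may assume $8\beta r\le Z$, since the discrepancy never exceeds one. Then $\lambda_d(\widehat u)\ge Z/2$, which gives $\widehat\pi\le(2/Z)\lambda_d$. Theorem~\ref{thm:weights} yields $D_{\widehat\pi}(\bsw,P_n)\le4r/Z$. Moreover, $|\pi(B)-\widehat\pi(B)|\le\lambda_d(|u-\widehat u|)/Z\le4\beta r/Z$ for every Borel set $B$. Adding the two bounds proves the claim.
\end{proof}

The dependence on $\beta$, $Z$ and $n$ is optimal up to logarithms, even among adaptive deterministic methods.

\begin{lemma}
Let $0<Z_0\le1/2$ and $\beta\ge5\log(1/Z_0)$. Consider any deterministic method that estimates $\pi(B)$ for $B=[0,1/2)\times I^{d-1}$ from $n$ values of $u$. For some $H$ as in \eqref{eq:boltz} with $Z\ge Z_0$, its error is at least
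\[
\frac1{320}\min\Big\{1,\frac{\beta}{nZ_0\log(1/Z_0)}\Big\}.
\]
\end{lemma}

\begin{proof}
Put $h=\beta^{-1}\log(1/Z_0)\le1/5$ and run the method on $H_0\equiv h$, for which $u\equiv Z_0$ and $\pi(B)=1/2$. Cut $B$ along the first axis into $2n$ strips of width $1/(4n)$. At least $n$ of them contain no evaluation point. Let $A$ be the union of $k$ such strips, where
\[
k=\min\{n,\lfloor(1-h)/(2h)\rfloor\}\ge\min\{n,1/(5h)\}.
\]
Then $H_1=h(1-\one_A)$ satisfies $\|H_1\|_V\le h+2kh\le1$, and the method returns the same value for $H_1$ as for $H_0$. With $y=(1-Z_0)k/(4n)\ge k/(8n)$, the Hamiltonian $H_1$ gives $Z=Z_0+y$ and $\pi(B)=\frac12+\frac{y}{2(Z_0+y)}$. One of the two errors is therefore at least $\frac{y}{4(Z_0+y)}\ge\frac18\min\{1,y/Z_0\}$, which implies the claim.
\end{proof}

\end{document}
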